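\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A short proof of the oracle inequality for sparse spectral estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse leading eigenvector can be estimated from incomplete data by an $\ell_1$-penalized rank-one fit to a bias-corrected covariance matrix. Elsener and van de Geer stated an oracle inequality for all stationary points of this nonconvex problem near the target. Their argument combines local strong convexity of the risk with a general theorem on penalized M-estimators. We give a direct proof that consists of expanding one quartic polynomial and completing two squares. It covers every curvature constant for which local strong convexity holds, and it allows a larger neighborhood, on which the risk need not be convex. The constant printed in the original is too large, and we determine how much noise the inequality tolerates if that constant is kept. An application to sparse Principal Component Analysis with missing data is included.
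\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
When entries of a data matrix are lost or perturbed at random, it is often still possible to write down an unbiased estimator $\tilde\Sigma$ of the covariance matrix $\Sigma_0$. \citet{EG}, henceforth EG, use such an estimator for sparse Principal Component Analysis (PCA). A semidefinite program first locates a neighborhood of the scaled leading eigenvector $\beta^0$. In this neighborhood one then looks for a stationary point $\tilde\beta$ of
\[
\frac14\Vert\tilde\Sigma-\beta\beta^T\Vert_F^2+\lambda\Vert\beta\Vert_1 .
\]
The main theorem of EG, their Theorem 3.1, is deterministic. Under a condition on the noise $\tilde\Sigma-\Sigma_0$, it bounds the excess risk of \emph{every} stationary point, together with a multiple of its $\ell_1$-error, by a constant times $\lambda^2s$. Here $s$ is the number of non-zero entries of $\beta^0$.

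The purpose of this note is to prove that theorem from scratch in a few lines. Stationarity bounds the slope of the risk $R$ at $\tilde\beta$ in the direction $h=\tilde\beta-\beta^0$. It is therefore enough to look at the function
\[
f(t)=R(\beta^0+th)-R(\beta^0)
\]
of one real variable, and to show that the slope $f'(1)$ exceeds the excess risk $f(1)$ by a multiple of $\Vert h\Vert_2^2$. Now $f$ is a polynomial with three terms, and completing a square gives
\[
f'(1)-f(1)\geq\frac g2\Vert h\Vert_2^2-\frac54\Vert h\Vert_2^4 ,
\]
where $g$ is the gap between the two largest eigenvalues of $\Sigma_0$. A second square gives the oracle inequality. The whole argument is in Appendix \ref{a:main} and relies on no outside result.

One constant in the statement has to be corrected. The noise condition involves a curvature constant $\kappa$, whose value EG take from their Lemma 3.2. This value is too large, and with it the theorem can fail. We prove the theorem for every $\kappa$ for which the inequality in that lemma is true, and for larger values as well. One quarter of the printed value is always admissible. For the printed value itself, we find the exact range of the noise parameter $\gamma$ in which an oracle inequality holds for all the radii allowed in EG.

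\subsection{Related literature}
The closest work is \citet{EGsharp}, from which the theorem of EG is adapted. The derivation there starts from a lower bound on the Hessian of the risk throughout a ball \citep[Lemma 12.7]{vdG}. This is turned into a margin condition for all pairs of points. The result then follows from a general oracle inequality, formulated through the effective sparsity over a cone and the convex conjugate of the margin function; see Theorem 2.1 and Lemmas 3.7--3.9 of \citet{EGsharp}. That framework also covers other losses, penalties and oracles, which we do not consider. \citet{JG} use a Hessian bound from the same source to obtain rates for stationary points with complete data. Our proof needs no Hessian bound, no convexity of the risk and no cone condition.

The techniques we use are familiar. Testing stationarity against the target and splitting the $\ell_1$-norm over the support is the standard Lasso argument, used for nonconvex problems by \citet{LW15} and in the papers above. Curvature towards a single point is known as one-point strong convexity; see the survey of \citet{CLC}. Direct expansions in the error vector are the usual way to verify regularity conditions for gradient descent, as in \citet{CLS}, \citet{ZL} and \citet{CW}. The last of these includes sparse PCA in a spiked model. Our observation is that such an expansion, applied to $f'(1)-f(1)$ for a general $\Sigma_0$, delivers the oracle inequality at once and loses nothing in the constants.

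The bias corrections for missing and multiplicatively corrupted data are those of \citet{LW12} and \citet{Lounici}. The latter paper studies an $\ell_0$-penalized estimator and gives a minimax lower bound. It identifies $q^2n$ as the effective sample size when each entry is observed with probability $q$.

\subsection{Organization of the paper}
Section \ref{s:method} fixes the notation. Section \ref{s:det} states the oracle inequality and compares it with the version in EG. Section \ref{s:appl} checks the noise condition for missing data. All proofs are in the appendix, and only its first subsection is needed for the main theorem.

\section{Methodology}
\label{s:method}
Let $p\geq2$ and let $\Sigma_0\in\mathbb R^{p\times p}$ be symmetric, with eigenvalues $\Lambda_1>\Lambda_2\geq\dots\geq\Lambda_p\geq0$ and orthonormal eigenvectors $u_1,\dots,u_p$. We put
\[
\phi_j=\sqrt{\Lambda_j},\qquad g=\Lambda_1-\Lambda_2,\qquad\beta^0=\phi_1u_1 .
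\]
The support of $\beta^0$ is $S$, and $s=\vert S\vert$. For an index set $J$, the vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere.

Given a symmetric matrix $\tilde\Sigma$, the empirical risk and the risk are
\[
R_n(\beta)=\frac14\Vert\tilde\Sigma-\beta\beta^T\Vert_F^2,\qquad
R(\beta)=\frac14\Vert\Sigma_0-\beta\beta^T\Vert_F^2 .
\]
If $\tilde\Sigma$ is unbiased and square integrable, $R$ and $\mathbb ER_n$ differ by a constant, which cancels in all statements below. The gradients are $\dot R_n(\beta)=\Vert\beta\Vert_2^2\beta-\tilde\Sigma\beta$ and $\dot R(\beta)=\Vert\beta\Vert_2^2\beta-\Sigma_0\beta$.

The function $R_n+\lambda\Vert\cdot\Vert_1$ is considered on the set
\[
\mathcal C=\{\beta\in\mathbb R^p:\Vert\beta-\beta^0\Vert_2\leq\eta,\ \Vert\beta\Vert_1\leq Q\},
\]
where $\eta>0$. As is implicit in EG, the target is feasible: $Q\geq\Vert\beta^0\Vert_1$. A point $\tilde\beta\in\mathcal C$ is \emph{stationary} if, for some subgradient $\tilde z$ of $\Vert\cdot\Vert_1$ at $\tilde\beta$,
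\begin{equation}
\label{e:stat}
\bigl(\dot R_n(\tilde\beta)+\lambda\tilde z\bigr)^T(\beta-\tilde\beta)\geq0\qquad\text{for all }\beta\in\mathcal C .
\end{equation}

\section{Deterministic results}
\label{s:det}
\subsection{The oracle inequality}
We need one fact about the risk. It holds on the whole space.

\begin{lemma}
\label{l:curv}
For all $\beta\in\mathbb R^p$,
\[
\dot R(\beta)^T(\beta-\beta^0)\geq R(\beta)-R(\beta^0)+\frac g2\Vert\beta-\beta^0\Vert_2^2-\frac54\Vert\beta-\beta^0\Vert_2^4 .
\]
\end{lemma}

The radius only has to be small enough for the quadratic term to dominate the quartic one.

\begin{assumption}
\label{as:radius}
The constant $\kappa_0:=\frac g2-\frac54\eta^2$ is positive.
\end{assumption}

\begin{theorem}
\label{t:main}
Suppose that Assumption \ref{as:radius} holds. Let $0<\kappa\leq\kappa_0$, $\lambda_\varepsilon>0$ and $0\leq\gamma<1$ be such that, for all $\beta\in\mathcal C$,
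\begin{equation}
\label{e:noise}
\Bigl\vert\bigl(\dot R_n(\beta)-\dot R(\beta)\bigr)^T(\beta-\beta^0)\Bigr\vert
\leq\lambda_\varepsilon\Vert\beta-\beta^0\Vert_1+\gamma\kappa\Vert\beta-\beta^0\Vert_2^2 .
\end{equation}
For $\lambda>\lambda_\varepsilon$ and $0\leq\delta<1$, put $\underline\lambda=\lambda-\lambda_\varepsilon$ and $\overline\lambda=\lambda+\lambda_\varepsilon+\delta\underline\lambda$. Then every stationary point $\tilde\beta$ satisfies
\begin{equation}
\label{e:oracle}
\delta\underline\lambda\Vert\tilde\beta-\beta^0\Vert_1+R(\tilde\beta)
\leq R(\beta^0)+\frac{\overline\lambda^2s}{4\kappa(1-\gamma)} .
\end{equation}
\end{theorem}

Lemma \ref{l:curv} and Theorem \ref{t:main} are proved in Appendix \ref{a:main}.

\begin{remark}
Inequality \eqref{e:noise} is the Empirical Process Condition of EG with margin function $G(u)=\kappa u^2$. Their Theorem 3.1 writes the last term of \eqref{e:oracle} as $C^2\overline\lambda^2s/(\Lambda_{\min}(\Sigma_0)(1-\gamma))$, with $C$ unspecified. We obtain this form with $C^2=\Lambda_{\min}(\Sigma_0)/(4\kappa)$, which is also the choice made in their corollaries.
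\end{remark}

\subsection{The curvature constant}
\label{ss:constant}
This subsection shows that the short proof gives up nothing. EG assume, for some $\rho$, that
\begin{equation}
\label{e:EGass}
3\eta<\rho\leq\phi_1-\phi_2,
\end{equation}
and they work with $\kappa_{\mathrm{EG}}:=2\phi_1(\rho-3\eta)$.\footnote{EG call the $\phi_j$ the singular values of $\Sigma_0$. In \citet{EGsharp}, where the assumption comes from, they are the square roots of the eigenvalues, and we follow that convention. Lemma \ref{l:noloss} and the numerical counterexample below apply under either reading.} Under \eqref{e:EGass} we have $g\geq\phi_1\rho$ and $\frac54\eta^2\leq\frac32\phi_1\eta$. Hence
\[
\kappa_0\geq\tfrac12\phi_1(\rho-3\eta)=\tfrac14\kappa_{\mathrm{EG}}>0,
\]
and Assumption \ref{as:radius} holds. The argument of EG requires of $\kappa$ that
\begin{equation}
\label{e:twopoint}
R(\beta_1)-R(\beta_2)-\dot R(\beta_2)^T(\beta_1-\beta_2)\geq\kappa\Vert\beta_1-\beta_2\Vert_2^2
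\quad\text{for all }\beta_1,\beta_2\in\mathcal C,
\end{equation}
which their Lemma 3.2 asserts for $\kappa=\kappa_{\mathrm{EG}}$. Theorem \ref{t:main} covers every constant with this property.

\begin{lemma}
\label{l:noloss}
If \eqref{e:twopoint} holds with $\kappa>0$, then $\kappa\leq\kappa_0$.
\end{lemma}

The same polynomial also handles constants beyond $\kappa_0$, and it gives an $\ell_2$-bound.

\begin{corollary}
\label{c:large}
In Theorem \ref{t:main}, replace the requirement $\kappa\leq\kappa_0$ by the weaker one $c:=g-\frac54\eta^2-\gamma\kappa>0$. Then every stationary point satisfies
\[
\Vert\tilde\beta-\beta^0\Vert_2\leq\frac{\overline\lambda\sqrt s}{c},\qquad
\delta\underline\lambda\Vert\tilde\beta-\beta^0\Vert_1+R(\tilde\beta)\leq R(\beta^0)+\frac{g\overline\lambda^2s}{c^2}.
\]
\end{corollary}

Once $\gamma\kappa$ reaches $g$, the noise can close the eigenvalue gap, and no bound of order $\overline\lambda^2s$ is possible.

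\begin{lemma}
\label{l:counter}
Let $p=2$, $u_1=(1,1)^T/\sqrt2$, $\eta<\phi_1$ and $\gamma\kappa\geq g$. There are arbitrarily small $\lambda>0$ for which some $\tilde\Sigma$ satisfies \eqref{e:noise} with $\lambda_\varepsilon=\lambda/2$ and admits a stationary point with $R(\tilde\beta)-R(\beta^0)\geq g\eta^2/8$.
\end{lemma}

These two results settle what happens when $\kappa=\kappa_{\mathrm{EG}}$. Put $\gamma^*=g/(2\phi_1\rho)$, so that $\gamma^*\geq1/2$ and
\[
\gamma\kappa_{\mathrm{EG}}=\frac{\gamma}{\gamma^*}\,g\Bigl(1-\frac{3\eta}{\rho}\Bigr).
\]
\begin{enumerate}[i)]
\item If $\gamma\leq\gamma^*$, then $c\geq3g\eta/\rho-\frac54\eta^2>0$ for all $\eta<\rho/3$. By Corollary \ref{c:large}, Theorem 3.1 of EG holds as printed, with a constant $C$ that does not depend on $\tilde\Sigma$, $\lambda$, $\lambda_\varepsilon$ or $s$.
\item If $\gamma^*<\gamma<1$, then $\gamma\kappa_{\mathrm{EG}}\geq g$ for small $\eta$. By Lemma \ref{l:counter}, the printed statement fails for every such $C$. An example is $\Lambda_1=1$, $\Lambda_2=1/4$, $\rho=1/2$, $\eta=1/30$ and $\gamma=15/16$.
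\end{enumerate}

\section{Applications}
\label{s:appl}
We now check that the corrected constant suffices for sparse PCA with missing data. The observations are $Y=X\odot U\in\mathbb R^{n\times p}$, where $\odot$ is the entrywise product. The rows $X_i$ and $U_i$ are written as column vectors.

\begin{assumption}~
\label{as:data}
\begin{enumerate}[i)]
\item The $X_i$ are i.i.d., $\mathbb EX_1X_1^T=\Sigma_0$, and $\mathbb E\exp((v^TX_1)^2/K^2)\leq2$ for all unit vectors $v$.
\item The $U_i$ are i.i.d. and independent of $X$. Their entries are independent and lie in $[0,1]$, and $q:=\min_j\mathbb EU_{1j}>0$.
\end{enumerate}
\end{assumption}

This includes uniformly missing entries, observation probabilities that vary between variables, and bounded non-negative multiplicative noise with independent entries. With $M=\mathbb EU_1U_1^T$, set
\[
\tilde\Sigma_{jl}=\frac{(Y^TY)_{jl}}{nM_{jl}},\qquad
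\omega=\sqrt{\frac{3\log(9p)}{q^2n}} .
\]

\begin{lemma}
\label{l:noise}
Suppose that Assumption \ref{as:data} holds, and let $k$ be an integer with $1\leq k\leq\omega^{-2}$. With probability at least $1-1/(4p)$, for all $\beta\in\mathcal C$ the left-hand side of \eqref{e:noise} is at most
\[
15K^2\omega\Bigl(\phi_1+\frac{8Q}{\sqrt k}\Bigr)\Vert\beta-\beta^0\Vert_1+60K^2\omega\sqrt k\,\Vert\beta-\beta^0\Vert_2^2 .
\]
\end{lemma}

Inserting this bound into the results of Section \ref{s:det} gives the statistical guarantee.

\begin{corollary}
\label{c:rate}
Suppose that Assumptions \ref{as:radius} and \ref{as:data} hold and that $170K^2Q\omega\leq\phi_1\kappa_0$. Let $\lambda>\lambda_\varepsilon:=135K^2\phi_1\omega$ and $0\leq\delta<1$. With probability at least $1-1/(4p)$, every stationary point satisfies
\[
\delta\underline\lambda\Vert\tilde\beta-\beta^0\Vert_1+R(\tilde\beta)\leq R(\beta^0)+\frac{\overline\lambda^2s}{2\kappa_0},
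\qquad
\Vert\tilde\beta-\beta^0\Vert_2\leq\frac{2\overline\lambda\sqrt s}{g}.
\]
\end{corollary}

\begin{remark}
For $\lambda=2\lambda_\varepsilon$ and fixed $K$, $\Lambda_1$, $\Lambda_2$, the $\ell_2$-error is of order $\sqrt{s\log p/(q^2n)}$. This is the rate announced in the introduction of EG. Their Lemma 4.2 has $q^4n$ in place of $q^2n$.
\end{remark}

\section{Discussion}
The oracle inequality depends on the risk only through its restriction to the line joining $\beta^0$ and $\tilde\beta$. Working on this line shortens the proof, and it also enlarges the admissible radius from $(\phi_1-\phi_2)/3$ to $\sqrt{2(\phi_1^2-\phi_2^2)/5}$. When the gap is small, the new radius is out of reach of local convexity: by \eqref{e:second} below, the risk is not convex on $\mathcal C$ once $\eta>\phi_1-\phi_2$.

We have not revisited the semidefinite initialization or the remaining noise models of EG. Theorem \ref{t:main} applies to any of those models as soon as \eqref{e:noise} is verified.

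\appendix
\section{Proofs}
\subsection{Proofs of Lemma \ref{l:curv} and Theorem \ref{t:main}}
\label{a:main}

\begin{proof}[Proof of Lemma \ref{l:curv}]
Let $A=\Lambda_1I-\Sigma_0$, so that $A\beta^0=0$. Expanding the Frobenius norm gives
\begin{equation}
\label{e:risk}
R(\beta)-R(\beta^0)=\tfrac12\beta^TA\beta+\tfrac14\bigl(\Vert\beta\Vert_2^2-\Lambda_1\bigr)^2 .
\end{equation}
Write $h=\beta-\beta^0$, $r=\Vert h\Vert_2$, $a=h^TAh$ and $b=h^T\beta^0$. By \eqref{e:risk},
\[
f(t):=R(\beta^0+th)-R(\beta^0)=\bigl(\tfrac a2+b^2\bigr)t^2+br^2t^3+\tfrac14r^4t^4 .
\]
The largest eigenvalue of $\Sigma_0-\beta^0(\beta^0)^T$ is $\Lambda_2$, so $a+b^2\geq gr^2$. Therefore
\begin{align*}
f'(1)-f(1)&=\tfrac a2+b^2+2br^2+\tfrac34r^4\\
&=\tfrac12(a+b^2)+\tfrac12(b+2r^2)^2-\tfrac54r^4\ \geq\ \tfrac g2r^2-\tfrac54r^4 .
\end{align*}
Since $f'(1)=\dot R(\beta)^Th$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
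Let $h=\tilde\beta-\beta^0$ and $r=\Vert h\Vert_2\leq\eta$. By \eqref{e:stat} with $\beta=\beta^0$ and the triangle inequality,
\[
\dot R_n(\tilde\beta)^Th\leq\lambda\bigl(\Vert\beta^0\Vert_1-\Vert\tilde\beta\Vert_1\bigr)
\leq\lambda\Vert h_S\Vert_1-\lambda\Vert h_{S^c}\Vert_1 .
\]
Use \eqref{e:noise} to pass from $\dot R_n$ to $\dot R$, and add $\delta\underline\lambda\Vert h\Vert_1$ to both sides. On the right, $\Vert h_S\Vert_1$ then has coefficient $\overline\lambda$, and $\Vert h_{S^c}\Vert_1$ has coefficient $-(1-\delta)\underline\lambda\leq0$. As $\Vert h_S\Vert_1\leq\sqrt s\,r$, we obtain
\begin{equation}
\label{e:basic}
\delta\underline\lambda\Vert h\Vert_1+\dot R(\tilde\beta)^Th\leq\overline\lambda\sqrt s\,r+\gamma\kappa r^2 .
\end{equation}
Lemma \ref{l:curv} gives $\dot R(\tilde\beta)^Th\geq R(\tilde\beta)-R(\beta^0)+\kappa r^2$. Hence
\[
\delta\underline\lambda\Vert h\Vert_1+R(\tilde\beta)-R(\beta^0)
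\leq\overline\lambda\sqrt s\,r-(1-\gamma)\kappa r^2
\leq\frac{\overline\lambda^2s}{4\kappa(1-\gamma)} .\qedhere
\]
\end{proof}

\subsection{Proofs of the results in Subsection \ref{ss:constant}}

\begin{proof}[Proof of Lemma \ref{l:noloss}]
For $0<x<\min(\eta,\phi_1)$, the point $(\phi_1-x)u_1$ is interior to $\mathcal C$. By \eqref{e:risk}, the second derivatives of $R$ at this point in the directions $u_1$ and $u_2$ are
\begin{equation}
\label{e:second}
3(\phi_1-x)^2-\Lambda_1\qquad\text{and}\qquad(\phi_1-x)^2-\Lambda_2 .
\end{equation}
By \eqref{e:twopoint}, both are at least $2\kappa$. The first is negative at $x=\phi_1/2$, so $\eta\leq\phi_1/2$. Letting $x\uparrow\eta$ in the second gives
\[
2\kappa\leq g-2\phi_1\eta+\eta^2\leq g-3\eta^2\leq2\kappa_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:large}]
Inequality \eqref{e:basic} did not use $\kappa\leq\kappa_0$. In the notation of Appendix \ref{a:main}, with $\beta=\tilde\beta$,
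\[
\dot R(\tilde\beta)^Th=f'(1)=(a+b^2)+\bigl(b+\tfrac32r^2\bigr)^2-\tfrac54r^4\geq\bigl(g-\tfrac54\eta^2\bigr)r^2 .
\]
So \eqref{e:basic} gives $cr^2\leq\overline\lambda\sqrt s\,r$, which is the first claim. The right-hand side of \eqref{e:basic} is then at most $(c+\gamma\kappa)\overline\lambda^2s/c^2\leq g\overline\lambda^2s/c^2$. On its left-hand side, $\dot R(\tilde\beta)^Th\geq R(\tilde\beta)-R(\beta^0)$ by Lemma \ref{l:curv} and Assumption \ref{as:radius}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:counter}]
Let $u_2=(1,-1)^T/\sqrt2$ and $y=\eta/2$. For $x$ slightly below $\sqrt{\Lambda_1-y^2}$ we have $x>y$ and $0<\phi_1-x<y$, and $\mu:=x^2+y^2$ lies in $(\Lambda_2,\Lambda_1)$. Put
\[
\tilde\beta=xu_1+yu_2,\qquad
\tilde\Sigma=\Lambda_1u_1u_1^T+\mu u_2u_2^T,\qquad
\lambda=(\Lambda_1-\mu)x/\sqrt2 .
\]
Both coordinates of $\tilde\beta$ are positive, so $\tilde z=\sqrt2u_1$. We have $\Vert\tilde\beta\Vert_1=\sqrt2x<\Vert\beta^0\Vert_1$ and $\Vert\tilde\beta-\beta^0\Vert_2<\sqrt2y<\eta$, so $\tilde\beta\in\mathcal C$. The point is stationary because $\dot R_n(\tilde\beta)=(\mu-\Lambda_1)xu_1=-\lambda\tilde z$.

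Since $u_2^T\beta^0=0$, the left-hand side of \eqref{e:noise} equals
\[
(\mu-\Lambda_2)\bigl(u_2^T(\beta-\beta^0)\bigr)^2\leq g\Vert\beta-\beta^0\Vert_2^2 .
\]
Thus \eqref{e:noise} holds for every $\lambda_\varepsilon>0$. By \eqref{e:risk}, $R(\tilde\beta)-R(\beta^0)\geq gy^2/2=g\eta^2/8$. Finally, $\lambda\to0$ as $x\uparrow\sqrt{\Lambda_1-y^2}$.
\end{proof}

\subsection{Proofs of the results in Section \ref{s:appl}}
We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM}. Let $T_1,\dots,T_n$ be i.i.d. with $\mathbb E\vert T_1\vert^m\leq\frac{m!}2\nu B^{m-2}$ for all integers $m\geq2$. Then for $t>0$, with probability at least $1-2e^{-t}$,
\[
\Bigl\vert\frac1n\sum_{i=1}^nT_i-\mathbb ET_1\Bigr\vert\leq\sqrt{\frac{2\nu t}n}+\frac{Bt}n .
\]
The other tools are also standard: decoupling by a random subset and nets \citep[Sections 6.1 and 4.2]{Vershynin}, and the block decomposition of \citet{CRT}. Passing from sparse vectors to all vectors is the strategy of \citet{LW12}.

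\begin{proof}[Proof of Lemma \ref{l:noise}]
Let $W=\tilde\Sigma-\Sigma_0$. In this proof $X,U\in\mathbb R^p$ denote one generic row, and $V_j=U_j/\mathbb EU_j$.

Fix unit vectors $v,w$. Then $v^T\tilde\Sigma w$ is an average of $n$ independent copies of
\[
T=\sum_jv_jw_j\frac{U_j^2X_j^2}{M_{jj}}
+4\cdot2^{-p}\sum_{J\subseteq\{1,\dots,p\}}\bigl(X^T(V\odot v_J)\bigr)\bigl(X^T(V\odot w_{J^c})\bigr),
\]
because for $j\neq l$ exactly a quarter of the sets $J$ contain $j$ but not $l$. Also, $\mathbb ET=v^T\Sigma_0w$.

Let $m\geq2$. The exponential series and the Cauchy--Schwarz inequality give
\[
\mathbb E\vert(X^Tx)(X^Ty)\vert^m\leq m!K^{2m}\Vert x\Vert_2^m\Vert y\Vert_2^m\qquad\text{for fixed }x,y\in\mathbb R^p .
\]
The weight $U_j^2/M_{jj}$ has mean one and is at most $q^{-2}$, so its $m$th moment is at most $q^{2-2m}$. Next, $V_j\leq1/q$ and $\mathbb EV_j^2\leq1/q$. Hence the independent variables $\Vert V\odot v_J\Vert_2$ and $\Vert V\odot w_{J^c}\Vert_2$ have $m$th moments at most $q^{1-m}$. Conditioning on $U$, we find that each $U_j^2X_j^2/M_{jj}$, and each product in the second sum, has $m$th absolute moment at most $m!K^{2m}q^{2-2m}$. Since $\sum_j\vert v_jw_j\vert\leq1$, Minkowski's inequality yields
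\[
\mathbb E\vert T\vert^m\leq m!(5K^2)^mq^{2-2m}.
\]
Apply Bernstein's inequality with $\nu=50K^4/q^2$, $B=5K^2/q^2$ and $t=3k\log(9p)$. As $k\omega^2\leq1$,
\begin{equation}
\label{e:tail}
\mathbb P\bigl(\vert v^TWw\vert>15K^2\omega\sqrt k\bigr)\leq2(9p)^{-3k}.
\end{equation}

For each coordinate subspace of dimension $\min(k,p)$, take a $1/4$-net of its unit sphere with at most $9^k$ points. The union $\mathcal N$ of these nets has at most $(9p)^k$ points. Let $\xi$ be the maximum of $\vert v^TWw\vert$ over unit vectors with at most $k$ non-zero entries. Approximating $v$ and $w$ within their subspaces gives $\xi\leq\max_{v,w\in\mathcal N}\vert v^TWw\vert+\xi/2$. Now use \eqref{e:tail} for all pairs from $\mathcal N$, and its case $k=1$ for the pairs $(e_j,u_1)$, where the $e_j$ are the coordinate vectors. Outside an event of probability at most $2/(9p)+2p/(9p)^3<1/(4p)$,
\[
\xi\leq30K^2\omega\sqrt k,\qquad\Vert W\beta^0\Vert_\infty\leq15K^2\omega\phi_1 .
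\]

Finally, let $\beta\in\mathcal C$ and $h=\beta-\beta^0$. Split $h$ into blocks $h^{(1)},h^{(2)},\dots$ of $k$ entries each, in order of decreasing absolute value; the last block may be shorter. Then $\Vert h^{(l+1)}\Vert_2\leq\Vert h^{(l)}\Vert_1/\sqrt k$, so $\sum_l\Vert h^{(l)}\Vert_2\leq\Vert h\Vert_2+\Vert h\Vert_1/\sqrt k$. The left-hand side of \eqref{e:noise} is therefore
\[
\vert h^TW\beta^0+h^TWh\vert\leq\Vert W\beta^0\Vert_\infty\Vert h\Vert_1+2\xi\bigl(\Vert h\Vert_2^2+\Vert h\Vert_1^2/k\bigr),
\]
and $\Vert h\Vert_1\leq2Q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rate}]
Take $k=\lceil Q^2/\Lambda_1\rceil$. Since $Q\geq\phi_1$, we have $Q/\phi_1\leq\sqrt k\leq\sqrt2Q/\phi_1$, and so $60K^2\omega\sqrt k\leq\kappa_0/2$. This also gives $k\omega^2\leq1$, because $\kappa_0\leq\Lambda_1\leq K^2$. By Lemma \ref{l:noise}, condition \eqref{e:noise} holds with the stated probability for $\kappa=\kappa_0$, $\gamma=1/2$ and the stated $\lambda_\varepsilon$. Apply Theorem \ref{t:main} and Corollary \ref{c:large}, in which $c\geq g/2$.
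\end{proof}

\end{document}
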